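# The Exact Stability–Plasticity Frontier for Transfer via $\ell_1$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model under concept drift should change little and should also discard outdated coefficients. The Transfer Lasso of Takada and Fujisawa balances these goals with one parameter $\alpha$. We determine how far this balance can be improved when the features may be arbitrarily correlated. Suppose that an online estimator predicts consistently, that its $\ell_1$ norm is at most $A$ times the bound on the true norm, and that its cumulative $\ell_1$ change is at most $B$ times the true change. We prove that such an estimator exists if and only if $A>1$ and $(A-1)(B-2)\ge1$. Transfer Lasso traces exactly the curve $(A-1)(B-2)=2$. Its excess size can therefore be halved, which a staggered ensemble achieves, and no method can do better. We also show that estimators that forget their history, such as sliding windows, need $B$ of order at least $\sqrt p$ with $p$ features.

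## 1 Introduction

A deployed regression model is often refitted whenever a new batch arrives. With strongly correlated features, many coefficient vectors give nearly the same predictions, and a slight drift can make the Lasso rewrite the whole model. Making only the smallest correction avoids this, but the corrections then accumulate into an ever larger model.

Takada and Fujisawa [1] proposed Transfer Lasso to address this stability–plasticity dilemma. It penalizes the $\ell_1$ norms of both the model and its change. Their theory concerns a single update: it bounds the error under a restricted eigenvalue condition and characterizes when nothing changes. It does not say how much the model changes over a stream, or whether the two penalties balance size and change in the best way.

In this paper, we answer both questions without any eigenvalue condition. Let $A$ and $B$ be the factors by which an estimator inflates the $\ell_1$ size and the cumulative $\ell_1$ change of the truth. Our main result is that the best possible trade-off is
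$$B=2+\frac1{A-1}.$$

The analysis has three parts. First, Transfer Lasso has the exact worst-case constants $A=1/(2\alpha-1)$ and $B=1/(1-\alpha)$, so that $B=2+2/(A-1)$. Second, we prove the lower bound $B\ge2+1/(A-1)$ for all online estimators and give a method that attains it. The lower bound allows randomization, unlimited memory and computation, noiseless data, and knowledge of the covariance. Third, no dimension-free $B$ is possible unless the estimator depends on the distant past.

Section 2 sets out the problem, the estimators, and earlier work. Section 3 states the theorems, Section 4 describes the extremal examples, and Section 5 concludes. Two complements and all proofs are in the appendices.

## 2 Methods

### 2.1 Transfer Lasso on a Stream

At times $t=1,\dots,T$ we observe
$$y_t=X_t\beta_t^*+\varepsilon_t,\qquad X_t\in\mathbb R^{n\times p},\qquad\|\beta_t^*\|_1\le1 .$$
Any other radius reduces to $1$ by rescaling the response. In the *Gaussian model*, the rows of the matrices $X_t$ are $N(0,\Sigma)$, the noise entries are $N(0,\sigma^2)$, and all are independent. Here $\Sigma$ is any correlation matrix, possibly singular, and $\sigma\ge0$ is fixed.

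An *online estimator* computes $\hat\beta_t$ from the first $t$ batches and independent randomness. Its prediction error is $\|\hat\beta_t-\beta_t^*\|_\Sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. Every path starts from zero at time $0$, and its *movement* is
$$V(\beta):=\sum_{t=1}^T\|\beta_t-\beta_{t-1}\|_1 .$$

Transfer Lasso with anchor $\tilde\beta$ is any minimizer of
$$\frac1{2n}\|y_t-X_t\beta\|_2^2+\lambda\left(\alpha\|\beta\|_1+(1-\alpha)\|\beta-\tilde\beta\|_1\right),\tag{1}$$
where $\lambda>0$ and $0\le\alpha\le1$. As in the concept drift experiments of [1], we run it with $\tilde\beta=\hat\beta_{t-1}$. We write $\kappa:=2\alpha-1$.

### 2.2 Algorithm with Staggered Restarts

In its worst case, Transfer Lasso accumulates corrections and then discards them all at once. We spread the discarding over time. *Staggered Transfer Lasso* has parameters $A>1$, $K\in\mathbb N$, and $\lambda>0$. It keeps a queue of $K$ coefficient vectors, called members, which are initially zero. On batch $t$ it takes three steps.

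1. Update each member by (1) with $\alpha=0$, using that member as the anchor.
2. While the mean of the members' $\ell_1$ norms exceeds $A$, remove the member at the head of the queue and append $b_t\in\arg\min_{\|b\|_1\le1}\|y_t-X_tb\|_2$.
3. Output the mean of the members as $\hat\beta_t$.

The loop stops after at most $K$ replacements. Each batch costs $K+1$ Lasso fits.

### 2.3 Related Work

Our problem connects transfer learning, online algorithms, and stability theory.

In transfer learning, the closest work is [1] and its asymptotic analysis [2]. Minimax error rates for sparse transfer were obtained in [3]. For streams, error bounds are known under well-conditioned covariances [4] and under restricted isometry conditions [5]. These results concern accuracy when the coefficients are identifiable. We bound size and movement for every covariance.

In online algorithms, our noiseless problem is a case of convex body chasing. For general bodies, the competitive ratio is $\Omega(\sqrt p)$ [6] and $O(p)$ [7, 8]. Allowing $A>1$ is resource augmentation in the sense of [9]. The closest result is that of Bhattacharya et al. [10]. For nonnegative constraints with row sparsity $d$ and slack $\epsilon$, they obtain the ratio $O(\epsilon^{-1}\log(d/\epsilon))$ in $\ell_1$. In high dimension they also prove a lower bound $\Omega(\epsilon^{-1}/\sqrt{\log(1/\epsilon)})$. Their constraint matrices may vary, while ours is fixed but signed, so neither setting contains the other. Our ratio is dimension-free and exact for every $A$.

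Our upper bounds use known ideas. Lazy rebuilding is the standard way to obtain $O(1/\epsilon)$ changes per update [11]. Averaging over restart phases appears in [12], and replacing ensemble members under drift appears in [13]. The example in Section 4.1 is modeled on the trade-off between short and light spanning trees [14].

In stability theory, Xu et al. [15] showed that sparsity conflicts with algorithmic stability on a single data set. The energy argument in Lemma 8 is a discrete analogue of the shakedown argument in plasticity [16]. Theorem 6 quantifies the principle that a Lipschitz lifting yields a linear lifting [17]. To our knowledge, the exact frontier and the construction proving its lower bound are new.

## 3 Theoretical Properties

We first locate Transfer Lasso in the $(A,B)$ plane. We then find the frontier over all estimators, and finally treat estimators that forget.

### 3.1 Size and Movement of Transfer Lasso

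The upper bounds are deterministic under one assumption.

**Assumption 1 (Entrywise Concentration).** There are a positive semidefinite $\Sigma$ and $\zeta\ge0$ such that, for all $t$, every entry of $X_t^\top\varepsilon_t/n$ and of $X_t^\top X_t/n-\Sigma$ has absolute value at most $\zeta$.

In the Gaussian model with $\log(npT)\le n$, this holds with $\zeta=C_\sigma\sqrt{\log(npT)/n}$ and probability at least $1-1/n$, by Bernstein's inequality and a union bound.

**Definition 1 (Attainable Pair).** An online estimator *attains* $(A,B)\in[0,\infty)^2$ if the following holds for every $\eta>0$ and every sequence of Gaussian models and true paths with $n\to\infty$ and $\log(pT)=o(n)$. With probability tending to one,
$$\max_t\|\hat\beta_t-\beta^*_t\|_\Sigma\le\eta,\qquad\max_t\|\hat\beta_t\|_1\le A+\eta,\qquad V(\hat\beta)\le(B+\eta)V(\beta^*).$$
Tuning parameters may depend on $n,p,T,\sigma$.

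A small $B$ expresses stability. A small $A$ expresses the ability to discard outdated coefficients.

**Theorem 1 (Bounds for Every Covariance).** *Let Assumption 1 hold, and let $1/2<\alpha<1$, $0<c<\min\{\kappa/2,1-\alpha\}$, and $\lambda\ge5\zeta/(c\kappa)$. Then Transfer Lasso satisfies, for all $t$,*
$$\|\hat\beta_t-\beta_t^*\|_\Sigma^2\le(1+c)\lambda,\qquad\|\hat\beta_t\|_1\le\frac{1+c}{2\alpha-1-c}\|\beta_t^*\|_1,\qquad V(\hat\beta)\le\frac{1+c}{1-\alpha-c}V(\beta^*).$$

The first bound is the usual slow rate of the Lasso. The last has no additive term, although every batch brings fresh noise.

**Theorem 2 (Exact Constants).** *Fix $\alpha\in[0,1]$. Transfer Lasso attains $(A,B)$ for some choice of positive $\lambda$, possibly depending on time and data, if and only if*
$$\frac12<\alpha<1,\qquad A\ge\frac1{2\alpha-1},\qquad B\ge\frac1{1-\alpha}.$$

Eliminating $\alpha$ gives the curve $(A-1)(B-2)=2$. In the grid $\{0,\frac14,\frac12,\frac34,1\}$ used in the simulations of [1], only $\alpha=3/4$ controls both quantities. It gives $(A,B)=(2,4)$.

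### 3.2 Optimal Frontier

The following is our main theorem.

**Theorem 3 (Lower Bound).** *For every $A>1$ there is a constant $C_A$ with the following property. For every sufficiently large integer $N$, there are a correlation matrix $\Sigma$ with $\log p=O(N^2\log N)$ and a random path of length $T=N^2$, taking finitely many values, with*
$$\|\beta_t^*\|_1\le1,\qquad\|\beta_t^*\|_0\le2N^2,\qquad V(\beta^*)=2N-1 .$$
*In the Gaussian model with any $n$ and $\sigma\ge0$, every online estimator with $\mathbb E\|\hat\beta_t-\beta_t^*\|_\Sigma\le N^{-6}$ and $\mathbb E\|\hat\beta_t\|_1\le A$ for all $t$ satisfies*
$$\mathbb E\,V(\hat\beta)\ge\Big(2+\frac1{A-1}\Big)V(\beta^*)-C_A .$$

The path is drawn in advance, and the estimator may know its law. The slow rate reaches the required accuracy with $n$ polynomial in $N$, so the theorem applies in the sparse regime $\|\beta_t^*\|_0\ll n\ll p$.

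**Theorem 4 (Matching Upper Bound).** *Let Assumption 1 hold, and let $0<c<\min\{1/2,A-1\}$ and $\lambda\ge7KA\zeta/c$. Then Staggered Transfer Lasso satisfies $\|\hat\beta_t\|_1\le A$ and $\|\hat\beta_t-\beta_t^*\|_\Sigma^2\le(1+c)(A+1)\lambda$ for all $t$, and*
$$V(\hat\beta)\le\frac{1+c}{1-c}\Big(2+\frac{(1+c)(1+1/K)}{A-1-c}\Big)V(\beta^*).$$

**Corollary 5 (Frontier).** *Some online estimator attains $(A,B)$ if and only if $A>1$ and $(A-1)(B-2)\ge1$.*

At any given $B$, the excess size $A-1$ of Transfer Lasso is exactly twice the optimum. For example, $(2,4)$ can be improved to $(3/2,4)$ or to $(2,3)$, and neither can be improved further. Moreover, any estimator of bounded size must move more than twice as much as the truth in the worst case.

### 3.3 Necessity of Memory

**Definition 2 (Forgetful Estimator).** An estimator running on an unbounded stream is *forgetful* if there is a map $F$ on the unit $\ell_1$ ball such that $\mathbb E\hat\beta_t\to F(\beta)$ whenever $\beta_t^*=\beta$ for all large $t$.

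Every fixed, integrable rule applied to a sliding window is forgetful. So is $\ell_2$ transfer with the penalty $\lambda\|\beta-a\tilde\beta\|_2^2$ and $0\le a<1$, because its update is a contraction in the anchor.

**Theorem 6 (Price of Forgetting).** *Let $p=2r$ with $r$ a power of two. Let $H$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$, and put $Q=[I,H]$ and $\Sigma=Q^\top Q$. Consider the Gaussian model, or its version with a fixed design of Gram matrix $\Sigma$. Suppose that a forgetful estimator has $\|F(\beta)-\beta\|_\Sigma\le1/(2\pi\sqrt r)$ on the unit ball. If $V(\mathbb E\hat\beta)\le B\,V(\beta^*)+C$ for all paths and horizons, with $C<\infty$, then $B\ge\sqrt r/4$.*

This needs no constraint on size, and it holds even without noise. On a noiseless fixed design, Theorem 1 gives Transfer Lasso $B=4$ at any accuracy and any horizon. Its advantage over all forgetful estimators thus grows with the dimension.

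## 4 Concept Drift Examples

We give two explicit examples, used for Theorems 2 and 3. We report no simulations.

### 4.1 Levels and Differences

Let $0<\delta<1$, and let $x_1,\dots,x_T$ be a Gaussian AR(1) sequence with unit variance and lag-one correlation $1-\delta^2/2$. The features are the levels $x_i$ and the differences $(x_i-x_{i-1})/\delta$. All have unit variance.

The regression function at time $t$ is $x_t$. For $u\le t$, it is represented by the vector $\theta^{u,t}$ with coefficient $1$ on level $u$ and coefficient $\delta$ on differences $u+1,\dots,t$.

The Lasso jumps to a new level at every step. Transfer Lasso with $\alpha\le1/2$ adds differences forever. For $1/2<\alpha<1$, it adds differences until its norm is about $1/\kappa$, and then jumps.

### 4.2 Gradual Drift in a Hidden Block

Let $T=N^2$ and $\delta=2/N$. Form a graph with layers $L_l=\{lN+1,\dots,(l+1)N\}$ for $l=0,\dots,N$. It has an edge $(u,v)$ for every $u\in L_{l-1}$ and $v\in L_l$. A *block* has one coefficient for each of the $q=N^3$ edges.

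Let $D_u\in\mathbb R^q$ equal $N^{-2}$ on the edges leaving $u$, equal $-N^{-2}$ on the edges entering $u$, and vanish elsewhere. For $0\le t\le T$ put
$$W_t=D_1+\dots+D_t,\qquad\mathcal S_t=\operatorname{span}(D_1,\dots,D_t).$$
Thus coefficient $(u,v)$ is switched on at time $u$ and off at time $v$. After time $N$, exactly $N^2$ coefficients are active and $N$ of them are replaced at each step. Hence $\|W_t\|_1\le1$ and $V(W)=2N-1$.

We hide this path among many blocks. A coefficient vector $\beta$ consists of blocks $\beta^\omega\in\mathbb R^q$ indexed by words $\omega\in\{1,\dots,T\}^T$. For a prefix $w$, let $\beta^{[w]}$ be the sum of the blocks whose words begin with $w$. Let $\Pi_u$ be the orthogonal projection onto $\mathcal S_{u-1}^\perp$, and define $\Sigma_0$ by
$$\|\beta\|_{\Sigma_0}^2=\frac1T\sum_{u=1}^T\ \sum_{|w|=u}\big\|\Pi_u\beta^{[w]}\big\|_2^2 .\tag{2}$$
Draw $\omega$ uniformly. The truth $\beta_t^*$ equals $W_t$ in block $\omega$ and is zero elsewhere. Since $\Pi_uW_t=0$ for $u>t$, the vector $\Sigma_0\beta_t^*$ depends only on the first $t$ letters of $\omega$.

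The intuition is as follows. The estimator must put each correction in blocks that the next batch almost certainly shows to be wrong. It therefore pays for the correction twice, to insert it and to remove it. Removal also requires rebuilding the base model, at cost $2$. If portions of the model are rebuilt in rotation after drift $\ell$, then $A=1+\ell/2$ and $B=2+2/\ell$. Appendix B.3 proves that no other strategy does better.

## 5 Conclusion

We found the exact trade-off between size and movement for consistent online regression with arbitrary feature correlations. Transfer Lasso misses it by a factor of two in excess size, and staggered restarts close the gap. The results are worst-case statements about $\ell_1$ norms. They do not bound the number of changed coefficients, and well-conditioned designs can allow better constants.

## A Additional Theoretical Properties

### A.1 Unknown Radius

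The algorithm of Section 2.2 uses the bound on $\|\beta_t^*\|_1$. For a fixed design, the same improvement is possible without it. Let $\psi_t$ be the Transfer Lasso path with $\alpha=0$, and modify the algorithm in three ways.

- In Step 1, add $\psi_t-\psi_{t-1}$ to each member.
- Let $b_t$ be the Dantzig selector [18], which minimizes $\|b\|_1$ subject to $\|X^\top(y_t-Xb)/n\|_\infty\le\lambda$.
- In Step 2, use the threshold $A\|b_t\|_1$.

**Theorem 7 (Adaptive Version).** *Let $X_t=X$, $\Sigma=X^\top X/n$, and $\|X^\top\varepsilon_t/n\|_\infty\le c\lambda$ for all $t$, with $c<1$. For every true path, bounded or not, the modified algorithm satisfies $\|\hat\beta_t\|_1\le A\|\beta_t^*\|_1$,*
$$\|\hat\beta_t-\beta_t^*\|_\Sigma^2\le3(1+c)(A+1)\lambda\|\beta_t^*\|_1,\qquad V(\hat\beta)\le\frac{1+c}{1-c}\Big(2+\frac{1+1/K}{A-1}\Big)V(\beta^*).$$

### A.2 Changing Covariance

**Remark 1.** The common covariance cannot be dropped, by the argument of [6]. Let $h_1,\dots,h_p$ be orthonormal with entries $\pm p^{-1/2}$, and give batch $t$ the correlation matrix $\Sigma_t=p\,h_th_t^\top$. Take the constant truth $\beta^*=p^{-1}\sum_t\pm h_t$ with independent uniform signs, so that $\|\beta^*\|_1\le1$.

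The $t$-th sign is independent of $\hat\beta_{t-1}$, so $\mathbb E\|\hat\beta_{t-1}-\beta^*\|_{\Sigma_t}\ge p^{-1/2}$. Also $\|\cdot\|_{\Sigma_t}\le\|\cdot\|_1$. Any estimator with expected error at most $p^{-1/2}/2$ at each step therefore has $\mathbb EV(\hat\beta)\ge\sqrt p/2$.

## B Proofs

For a vector $\beta$ at time $t$, write $e=\beta-\beta_t^*$ and $g=X_t^\top(y_t-X_t\beta)/n$. Under Assumption 1,
$$\Sigma e=\xi-g,\qquad\xi:=\frac{X_t^\top\varepsilon_t}n-\Big(\frac{X_t^\top X_t}n-\Sigma\Big)e,\qquad\|\xi\|_\infty\le\zeta(1+\|e\|_1).\tag{3}$$
If $\beta$ minimizes (1), the KKT condition is
$$g=\lambda\big(\alpha z+(1-\alpha)z'\big),\qquad z\in\partial\|\beta\|_1,\quad z'\in\partial\|\beta-\tilde\beta\|_1 .\tag{4}$$

**Lemma 8 (Energy Inequality).** *Let $\beta$ minimize (1), suppose that $\|\xi\|_\infty\le c\lambda$, and put $\tilde e=\tilde\beta-\beta_{t-1}^*$. Then $\|\Sigma e\|_\infty\le(1+c)\lambda$ and*
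$$(1-\alpha-c)\|\beta-\tilde\beta\|_1+\alpha\big(\|\beta\|_1-\|\tilde\beta\|_1\big)+\frac{\|e\|_\Sigma^2-\|\tilde e\|_\Sigma^2}{2\lambda}\le(1+c)\|\beta_t^*-\beta_{t-1}^*\|_1 .$$

*Proof.* The first claim follows from (3) and $\|g\|_\infty\le\lambda$. By convexity,
$$\tfrac12\big(\|e\|_\Sigma^2-\|\tilde e\|_\Sigma^2\big)\le\langle\Sigma e,e-\tilde e\rangle=\langle\xi-g,\beta-\tilde\beta\rangle-\langle\Sigma e,\beta_t^*-\beta_{t-1}^*\rangle .$$
By (4), $\langle g,\beta-\tilde\beta\rangle\ge\lambda\alpha(\|\beta\|_1-\|\tilde\beta\|_1)+\lambda(1-\alpha)\|\beta-\tilde\beta\|_1$. Hölder's inequality bounds the other two terms. ∎

### B.1 Proof of Theorem 1

Take $\beta=\hat\beta_t$. By (4), $\langle g,\hat\beta_t\rangle\ge\lambda\kappa\|\hat\beta_t\|_1$. Hence every $\nu$ with $\|\nu\|_\infty\le c\lambda$ satisfies
$$\langle\nu-g,e\rangle\le\lambda(1+c)\|\beta_t^*\|_1-\lambda(\kappa-c)\|\hat\beta_t\|_1 .\tag{5}$$
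For $\nu=X_t^\top\varepsilon_t/n$, the left side is $\|X_te\|_2^2/n\ge0$. This proves the size bound.

In particular $\|\hat\beta_t\|_1\le3/\kappa$, so $\|\xi\|_\infty\le5\zeta/\kappa\le c\lambda$. Taking $\nu=\xi$ in (5) proves the prediction bound.

Finally, sum Lemma 8 over $t$. The second and third terms telescope to nonnegative quantities because $\hat\beta_0=\beta_0^*=0$. This proves the movement bound. ∎

### B.2 Proof of Theorem 2

For sufficiency, apply Theorem 1 with $c=\sqrt\zeta$ and $\lambda=5\sqrt\zeta/\kappa$. For necessity, use Section 4.1. Choose $\delta$ so that $\kappa(1+i\delta)+\delta\ne1$ for all integers $i\ge0$.

**Step 1: the exact-fit path.** Let $\theta_0=0$. Let $\theta_t$ minimize $\alpha\|\theta\|_1+(1-\alpha)\|\theta-\theta_{t-1}\|_1$ among the representations of $x_t$. We claim that the minimizers are unique and that $\theta_1=\theta^{1,1}$. Moreover, if $\theta_{t-1}=\theta^{u,t-1}$ has norm $a=1+(t-1-u)\delta$, then
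$$\theta_t=\theta^{u,t}\ \text{ if }\kappa a+\delta<1,\qquad\theta_t=\theta^{t,t}\ \text{ if }\kappa a+\delta>1 .$$

Given numbers $\phi_i$, assign the score $\phi_i$ to level $i$ and the score $(\phi_i-\phi_{i-1})/\delta$ to difference $i$. This score vector is orthogonal to $\ker\Sigma$, because the $x_i$ are linearly independent. A feasible point is thus optimal if each score lies in the subdifferential of its coordinate's penalty. If all scores but one lie in the interior, every minimizer agrees with that point on all coordinates but one. The constraint then fixes the last coordinate, which gives uniqueness.

For a coordinate with positive anchor, the subdifferential is $[-1,\kappa]$ at zero and $[\kappa,1]$ at the anchor. For a coordinate with zero anchor, it is $[-1,1]$ at zero and $\{1\}$ at positive values. For $i<t$ set $\phi_i=\kappa'(1+(i-u)_+\delta)$, with $\kappa'$ chosen as follows.

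- If $\kappa a+\delta<1$, take $\kappa'>\max\{\kappa,0\}$ with $\kappa'a+\delta<1$. Set $\phi_i=\kappa'a+\delta$ for $i\ge t$. This certifies $\theta^{u,t}$, and only the score of difference $t$ is not interior.
- If $\kappa a+\delta>1$, take $0<\kappa'<\kappa$ with $1-\delta<\kappa'a<1$. Set $\phi_t=1$, and $\phi_i=1-\delta/2$ for $i>t$. This certifies $\theta^{t,t}$, and only the score of level $t$ is not interior.

The second choice of $\phi_i$ for $i\ge t$ also certifies $\theta_1=\theta^{1,1}$.

**Step 2: a consistent Transfer Lasso follows this path.** Fix $T$ and $\delta$, and let $n\to\infty$. Almost surely $X_t$ vanishes on $\ker\Sigma$. So for any $\lambda>0$, the vector $\hat\beta_t$ minimizes its penalty over $\hat\beta_t+\ker\Sigma$.

Let $e^\perp$ be the component of $\hat\beta_t-\beta_t^*$ orthogonal to $\ker\Sigma$. It tends to zero in probability by consistency, and the penalty of $\hat\beta_t$ is at most that of $\theta_t+e^\perp$. Suppose inductively that $\hat\beta_{t-1}\to\theta_{t-1}$ in probability. Along subsequences where both convergences hold almost surely, $\hat\beta_t$ is bounded and every limit point solves the problem defining $\theta_t$. Hence $\hat\beta_t\to\theta_t$ in probability.

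**Step 3: the constants.** First take $\beta_t^*=\theta^{t,t}$, which has norm $1$. If $\kappa\le0$, then $\theta_t=\theta^{1,t}$, whose norm is unbounded as $T\to\infty$.

If $\kappa>0$, the path jumps every $k$ steps, where $k$ is the least positive integer with $\kappa(1+(k-1)\delta)+\delta>1$. As $\delta\to0$ we have $k\delta\to1/\kappa-1$. The largest norm is $1+(k-1)\delta$, so $A\ge1/\kappa$.

Next take $\beta_t^*=\theta^{1,t}/(1+T\delta)$. By homogeneity, the limiting estimate is $\theta_t/(1+T\delta)$. As $T\to\infty$, the ratio of the movements tends to $(2+2(k-1)\delta)/(k\delta)$. Letting $\delta\to0$ gives $B\ge2/(1-\kappa)=1/(1-\alpha)$, which is infinite for $\alpha=1$. ∎

### B.3 Proof of Theorem 3

We use the notation of Section 4.2. If $z=\sum_{u\le T}\phi_uD_u$ and we set $\phi_u=0$ on $L_N$, then
$$z_{(u,v)}=(\phi_u-\phi_v)/N^2 .$$
The graph is connected, so the coefficients $\phi_u=\phi_u(z)$ are unique and linear in $z\in\mathcal S_T$. Let $m_l(z)$ be their mean over $L_l$. The entries of $z$ between $L_{l-1}$ and $L_l$ sum to $m_{l-1}(z)-m_l(z)$, and $m_N(z)=0$. Therefore
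$$|m_l(z)|\le\|z\|_1\quad\text{for every }l.\tag{6}$$

**Lemma 9 (Flow Inequality).** *For $z\in\mathcal S_T$ and $I\subset\{N+1,\dots,T\}$,*
$$m_0(z)+\delta\sum_{u\in I}\phi_u(z)\le(1+\delta|I|)\,\|z\|_1 .$$

*Proof.* Put $a_l=1+\delta|I\cap(L_0\cup\dots\cup L_l)|$. Give the edge $(u,v)$ with $v\in L_l$ the weight $a_l-2\cdot1\{v\in I\}$. All weights lie in $[-1,1+\delta|I|]$, and their mean over $v\in L_l$ is $a_{l-1}$.

Consider the weighted sum of the entries of $z$, and let $u\in L_l$ with $l<N$. The edges leaving $u$ contribute $a_l/N$ to the coefficient of $\phi_u$. If $l\ge1$, the edges entering $u$ contribute $-(a_l-2\cdot1\{u\in I\})/N$. The total coefficient is $1/N$ on $L_0$ and $\delta\,1\{u\in I\}$ elsewhere. The weighted sum thus equals the left side of the claim, and Hölder's inequality finishes the proof. ∎

We now construct a dual certificate. Set
$$k=\lceil(A-1)N\rceil,\qquad\mu=\frac{2(1-\delta)}{\delta^2k(k+1)},\qquad\gamma=\frac{N+1}{N-1},\qquad\mathcal T=\{N+k,\dots,T\}.$$
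For $t\in\mathcal T$, define a linear functional on $\mathcal S_T$ by
$$f_t(z)=\delta\,\phi_t(z)+\mu\delta\Big(m_0(z)+\delta\sum_{u=t-k+1}^t\phi_u(z)\Big).$$
Since $\phi_u(W_t)=1$ for $u\le t$,
$$f_t(W_t)=\delta\big(1+\mu(1+k\delta)\big).\tag{7}$$

**Lemma 10 (Certificate).** *Let $1\le d\le T$. Let $z_0,\dots,z_T\in\mathcal S_d$ satisfy $z_t=0$ for $t<d$. Then*
$$\sum_{t\in\mathcal T}f_t(z_t)\le\gamma\Big(\frac{V(z)+\|z_T\|_1}2+\mu\delta\sum_{t\in\mathcal T}\|z_t\|_1\Big).$$

*Proof.* Put $h=\max_t\|z_t\|_1$. Since $z_0=0$, we have $2h\le V(z)+\|z_T\|_1$. Note that $\phi_t(z_t)=0$ unless $t=d$. We first prove
$$\sum_{t\in\mathcal T}f_t(z_t)\le h+\mu\delta\sum_{t\in\mathcal T}\|z_t\|_1\tag{8}$$
in two special cases.

(i) Suppose that $d\le N$ or that $|\phi_d(z_d)|\le\|z_d\|_1$. Then the terms $\delta\phi_t(z_t)$ with $t\in\mathcal T$ sum to at most $\delta h$. For $t\ge d$, apply Lemma 9 with $I=\{u:t-k<u\le d\}$, which has $(k-t+d)_+$ elements. These sizes sum to at most $k(k+1)/2$. The left side of (8) is therefore at most
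$$\delta h+\mu\delta^2\frac{k(k+1)}2h+\mu\delta\sum_{t\in\mathcal T}\|z_t\|_1 .$$
By the choice of $\mu$, this equals the right side of (8).

(ii) Suppose that $d>N$ and that every $z_t$ is a multiple of $D_d$. Then $m_0(z_t)=0$ and $\|z_t\|_1=\delta|\phi_d(z_t)|$. Hence $f_t(z_t)\le(1\{t=d\}+\mu\delta)\|z_t\|_1$, which gives (8).

Now let $d>N$ be general, and let $L_l$ be its layer. Split any $z\in\mathcal S_d$ linearly as $z=z'+z''$. Here $z'\in\mathcal S_d$ is obtained by replacing $\phi_d$ with the mean of $\phi_u$ over $L_l\setminus\{d\}$, and $z''$ is a multiple of $D_d$. Then $\phi_d(z')=m_l(z')$. By (6), the path $(z'_t)$ falls under (i), while $(z''_t)$ falls under (ii).

Let $s_u(z)$ be the $\ell_1$ norm of $z$ on the edges incident to $u$. The vertices of $L_l$ have the same neighbors and disjoint edge sets. Jensen's inequality therefore gives
$$s_d(z')\le\frac1{N-1}\sum_{u\in L_l\setminus\{d\}}s_u(z)\le\frac{\|z\|_1}{N-1}.$$
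Also $\|z'\|_1=\|z\|_1-s_d(z)+s_d(z')$ and $\|z''\|_1\le s_d(z)+s_d(z')$. Consequently
$$\|z'\|_1+\|z''\|_1\le\gamma\|z\|_1 .$$
By linearity this also applies to increments, so $V(z')+V(z'')\le\gamma V(z)$. Apply (8) and the bound on $h$ to each of the two paths, and add the results. ∎

*Proof of Theorem 3.*

**Step 1: unit variances.** By (2), the diagonal entries of $\Sigma_0$ are at most $1$. Replace each coordinate by two, and define the correlation matrix $\Sigma$ by
$$\|(\beta^+,\beta^-)\|_\Sigma^2=\|\beta^++\beta^-\|_{\Sigma_0}^2+\sum_j\big(1-(\Sigma_0)_{jj}\big)(\beta_j^+-\beta_j^-)^2 .$$
Split the truth equally between the copies. Then $p=2qT^T$, and the path has the stated norm, sparsity, and movement.

The law of batch $t$ depends on the truth only through $\Sigma\beta_t^*$, hence only through $\omega_1,\dots,\omega_t$. Passing from an estimate to $\hat\beta^++\hat\beta^-$ does not increase its size, movement, or prediction error. We may thus work with $\Sigma_0$ and an estimator for which $(\hat\beta_{t-1},\omega_1,\dots,\omega_{t-1})$ is independent of $\omega_t$.

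**Step 2: grouping the blocks.** We group the blocks by how long their words agree with $\omega$. Put $Z_t^u=\hat\beta_t^{[\omega_1\cdots\omega_u]}$, and for $1\le d\le T$ define
$$\bar z_t^d=\begin{cases}Z_t^d-Z_t^{d+1}&d<t,\\ Z_t^t&d=t,\\0&d>t.\end{cases}\tag{9}$$
For fixed $t$, these are sums over disjoint sets of blocks. So $\sum_d\|\bar z_t^d\|_1\le\|\hat\beta_t\|_1$.

Write $U^u=Z_t^u-Z_{t-1}^u$. The increments are
$$\bar z_t^d-\bar z_{t-1}^d=\begin{cases}U^d-U^{d+1}&d<t-1,\\ U^{t-1}-U^t-Z_{t-1}^t&d=t-1,\\ U^t+Z_{t-1}^t&d=t.\end{cases}$$
By the same disjointness,
$$\sum_d\|\bar z_t^d-\bar z_{t-1}^d\|_1\le\|\hat\beta_t-\hat\beta_{t-1}\|_1+2\|Z_{t-1}^t\|_1 .$$
The independent letter $\omega_t$ selects one of $T$ disjoint sets of blocks, so $\mathbb E\|Z_{t-1}^t\|_1\le A/T$. Thus $\mathbb E\sum_dV(\bar z^d)\le\mathbb EV(\hat\beta)+2A$.

**Step 3: removing the prediction error.** For $u\le t$, let $r_t^u=\Pi_u(Z_t^u-W_t)$. Then $Z_t^u-r_t^u\in W_t+\mathcal S_{u-1}$. Define $z_t^d$ by (9) with $Z_t^u-r_t^u$ in place of $Z_t^u$. Since $\mathcal S_0=\{0\}$, we have
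$$z_t^d\in\mathcal S_d,\qquad z_t^d=0\ \text{ for }t<d,\qquad\sum_dz_t^d=W_t .$$

By (2), $\sum_u\|r_t^u\|_2^2\le T\|\hat\beta_t-\beta_t^*\|_{\Sigma_0}^2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_d\|z_t^d-\bar z_t^d\|_1\le2\,\mathbb E\sum_u\|r_t^u\|_1\le2T\sqrt q\,N^{-6}\le\frac2T .$$
Together with Step 2, this yields
$$\mathbb E\sum_d\|z_t^d\|_1\le A+\frac2T,\qquad\mathbb E\sum_dV(z^d)\le\mathbb EV(\hat\beta)+2A+4 .$$

**Step 4: applying the certificate.** Apply Lemma 10 to each path $z^d$, sum over $d$, and take expectations. By (7),
$$\delta|\mathcal T|\big(1+\mu(1+k\delta)\big)\le\gamma\Big(\frac{\mathbb EV(\hat\beta)+3A+6}2+\mu\delta|\mathcal T|\Big(A+\frac2T\Big)\Big).$$
With implied constants depending only on $A$,
$$\delta|\mathcal T|=2N+O(1),\quad k\delta=2(A-1)+O(\tfrac1N),\quad\mu=\frac1{2(A-1)^2}+O(\tfrac1N),\quad\gamma=1+O(\tfrac1N).$$
Rearranging gives
$$\mathbb EV(\hat\beta)\ge4N\Big(1+\frac{(2A-1)-A}{2(A-1)^2}\Big)-O(1)=2N\Big(2+\frac1{A-1}\Big)-O(1).$$
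Since $V(\beta^*)=2N-1$, the theorem follows. ∎

### B.4 Proof of Theorem 4

The size bound is enforced by the algorithm.

**Updated members.** Before an update, each member $\tilde\beta$ has norm at most $KA$. Let $\beta$ be its update. By (4) with $\alpha=0$,
$$0\le\langle X_t^\top\varepsilon_t/n-g,e\rangle\le(\lambda+\zeta)\|\beta_t^*-\tilde\beta\|_1-(\lambda-\zeta)\|\beta-\tilde\beta\|_1 .$$
Since $\zeta\le\lambda/3$, we get $\|e\|_1\le3(KA+1)$, and (3) gives $\|\xi\|_\infty\le7KA\zeta\le c\lambda$. So Lemma 8 applies. In particular, $\|e\|_\Sigma^2\le(1+c)\lambda(1+\|\beta\|_1)$.

**New members.** For $\beta=b_t$, optimality gives $\langle g,e\rangle\ge0$, and $\|e\|_1\le2$. By (3), $\|e\|_\Sigma^2\le6\zeta\le c\lambda$. Averaging over all members and using convexity proves the prediction bound.

**Number of replacements.** Put $\rho=(1+c)/(1-c)$, and let $v_t$ be the movement of the truth up to time $t$. Sum Lemma 8 along a member created at time $u$. By time $t$, it has traveled at most
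$$\rho(v_t-v_u)+\frac{c}{2(1-c)}\le\rho(v_t-v_u)+c .\tag{10}$$
The additive term is absent for the initial members, whose initial error is zero.

Number the initial members $1-K,\dots,0$ and the later members $1,\dots,J$. Let $u_j$ be the creation time of member $j$, with $u_j=0$ for $j\le0$. When member $j\ge1$ is about to be created, the queue holds members $j-K,\dots,j-1$, and their mean norm exceeds $A$. Each began with norm at most $1$, so (10) gives
$$A<1+c+\frac\rho K\sum_{i=1}^K\big(v_{u_j}-v_{u_{j-i}}\big).$$
For fixed $i$, the sum of $v_{u_j}-v_{u_{j-i}}$ over $j$ telescopes to at most $iV(\beta^*)$. Hence
$$J\le\frac{\rho(K+1)}{2(A-1-c)}V(\beta^*).\tag{11}$$

**Movement.** Exactly $K$ members are updated at each step. By (10), all members together travel at most $\rho KV(\beta^*)+cJ$. A replacement changes the sum of the members by at most $2$ plus the distance traveled by the removed member. Therefore
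$$K\,V(\hat\beta)\le2\big(\rho KV(\beta^*)+cJ\big)+2J .$$
Substituting (11) completes the proof. ∎

### B.5 Proof of Corollary 5

For sufficiency, apply Theorem 4 with $c=\zeta^{1/4}$, $K=\lceil\zeta^{-1/4}\rceil$, and $\lambda=7KA\zeta/c\to0$.

For necessity, suppose that $(A,B)$ is attained, and fix $A'>\max\{A,1\}$. Take the instance of Theorem 3 for $A'$ and a large $N$, and let $n\to\infty$. Replace $\hat\beta_t$ by zero whenever its norm exceeds $A'$. There are finitely many true paths, so with probability tending to one this changes nothing.

The modified estimator is bounded. Its expected prediction errors therefore tend to zero, and $\limsup\mathbb EV(\hat\beta)\le B\,V(\beta^*)$. Theorem 3 gives
$$B\ge2+\frac1{A'-1}-\frac{C_{A'}}{2N-1}.$$
Let $N\to\infty$, and then let $A'$ decrease to $\max\{A,1\}$. ∎

### B.6 Proof of Theorem 6

Let the truth switch $m$ times between two points $\beta$ and $\beta'$ of the unit ball. Before each switch and at the end, let it wait until $\mathbb E\hat\beta_t$ is within $\eta$ of its limit. Then
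$$m\big(\|F(\beta)-F(\beta')\|_1-2\eta\big)\le B\big(1+m\|\beta-\beta'\|_1\big)+C .$$
Letting $m\to\infty$ and $\eta\to0$ shows that $F$ is $B$-Lipschitz in $\ell_1$. Constant paths with the same $Q\beta$ produce data with the same law, so $F(\beta)$ depends only on $Q\beta$.

On the cube $(-1/r,1/r)^r$, define $f(x)=F(x,0)$. By Rademacher's theorem, $f$ has a Jacobian $G$ almost everywhere. Let $G_1$ and $G_2$ be its upper and lower halves. Each column of $G$ has $\ell_1$ norm at most $B$. For small $v$ we have $f(x+Hv)=F(x,v)$, so the same holds for the columns of $GH$. The entries of $H$ are $\pm r^{-1/2}$, and hence
$$\operatorname{div}(Qf)=\operatorname{tr}(H^\top G_1H)+\operatorname{tr}(HG_2)\le2B\sqrt r .$$

The density $\varphi(x)=\prod_ir\cos^2(\pi rx_i/2)$ vanishes on the boundary of the cube and satisfies $\int\|\nabla\varphi\|_2^2/\varphi=\pi^2r^3$. By assumption, $\|x-Qf(x)\|_2\le1/(2\pi\sqrt r)$. Integration by parts and the Cauchy–Schwarz inequality give
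$$r-2B\sqrt r\le\int\operatorname{div}(x-Qf)\,\varphi=-\int\langle x-Qf,\nabla\varphi\rangle\le\frac{\pi r^{3/2}}{2\pi\sqrt r}=\frac r2 .$$
Thus $B\ge\sqrt r/4$. ∎

### B.7 Proof of Theorem 7

Here $\xi=X^\top\varepsilon_t/n$, so Lemma 8 gives $V(\psi)\le\frac{1+c}{1-c}V(\beta^*)$. The truth is feasible for the Dantzig selector, so $\|b_t\|_1\le\|\beta_t^*\|_1$. This proves the size bound.

Set $b_0=0$. At time $t$, a member created at time $u$ has error
$$(b_u-\beta_u^*)+(\psi_t-\beta_t^*)-(\psi_u-\beta_u^*).$$
After multiplication by $\Sigma$, each term has $\ell_\infty$ norm at most $(1+c)\lambda$. Averaging and Hölder's inequality prove the prediction bound.

Number the members as in Appendix B.4. Let $a_j$ be the norm of member $j$ at its creation, and let $v_t$ now be the movement of $\psi$ up to time $t$. Each replacement satisfies
$$Aa_j<\frac1K\sum_{i=1}^K\big(a_{j-i}+v_{u_j}-v_{u_{j-i}}\big).$$
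Summing over $j$ gives $(A-1)\sum_ja_j\le(K+1)V(\psi)/2$. Counting movement as in Appendix B.4 gives $KV(\hat\beta)\le2KV(\psi)+2\sum_ja_j$. These two inequalities and the bound on $V(\psi)$ prove the movement bound. ∎
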